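\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{n,\gamma}}
\newcommand{\Rad}{\hat{\mathcal{R}}_N}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}

\title{Noise Sets the Capacity of Parameterized Quantum Models of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise is often credited with regularizing quantum machine learning models, yet generalization bounds for circuits that re-upload their data grow with the size of the circuit. This study shows that noise alone bounds the capacity, and determines by how much. We consider all circuits that consume $n$ clean qubits and whose encoding gates dephase at rate $\gamma$. Depth, connectivity and parameter count are unrestricted, and every other gate may be perfect. On $m\le n$ features, this entire class generalizes as well as a histogram with bins of width $\gamma\sqrt{m/n}$. Given order $\log^2(2/\gamma)$ qubits per feature, the bound is attained on every dataset, up to a factor depending only on $m$, and the sample complexity is $[\Theta(\sqrt{n/m}/\gamma)]^m/\epsilon^2$. For arbitrary $m$, the logarithm of the capacity is $\min\{m,n/\gamma\}$ up to logarithmic factors. We also prove that the worst-case test error of least-squares training is U-shaped in the noise rate and nearly minimax optimal at its minimum. The main tool is a contraction inequality for noisy rotations through complex angles. It implies that the quantum Fisher information never exceeds $13n/\gamma^2$, however often the data are uploaded.
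\end{abstract}

\section{Introduction}
A quantum machine learning (QML) model is useful only if its performance on training data carries over to new data. For parameterized quantum circuits that alternate data encoding with trainable gates~\cite{perez,schuld}, the size of the device gives no such guarantee. A single noiseless qubit is already a universal approximator of univariate functions~\cite{yu}, so a sufficiently deep circuit can memorize any dataset. Physical devices, however, are noisy, and simulations repeatedly find that moderate noise reduces overfitting~\cite{kuzmin,scala,zhang}. Khanal and Rivas~\cite{khanal} asked how noise constrains the capacity of a quantum model, and proposed to measure the effect through the quantum Fisher information matrix (QFIM), volumes and an effective dimension. In their bound, noise rescales the output and the parameter count remains. Their question has a sharp form: \emph{how much can a device with $n$ qubits and noise rate $\gamma$ memorize if its depth and its number of parameters are unlimited?}

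Existing generalization bounds do not settle this. They depend on the number of trainable gates~\cite{caro22}, on the dimension and geometry of the parameter space~\cite{abbas}, on norms of the layers~\cite{bu,pacbayes}, or on a fixed feature map~\cite{banchi}. The closest are the encoding-dependent bounds of Caro et al.~\cite{caro21}; see also~\cite{sen}. These allow arbitrary trainable gates, but they count accessible frequencies, and so diverge with the number of uploads. Noise is known to damp high-order Fourier components~\cite{fontana,franz,lu}, which has been used for classical simulation. Girish~\cite{girish} bounds the Fourier growth of algorithms with few clean qubits in terms of their query count. If depolarizing noise strikes every qubit in every layer, the useful depth is logarithmic~\cite{abin} and frequency counting gives a finite bound. No such cutoff exists for dephasing, which leaves classical computation intact, or when some qubits are protected. Zhang et al.~\cite{zhang} explain the observed finite-noise optimum with a surrogate model, and ask whether the physical noisy model can be analyzed directly.

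A parallel question arises in metrology. With unrestricted control, the Fisher information from $T$ dephased rotations grows linearly in $T$~\cite{ddm}. Zhou~\cite{zhou} proved that it stays bounded for a single qubit under unital control. With a bounded noiseless ancilla, that work gives a bound linear in $T$ and raises the question of the dependence on the ancilla size. Purity has long been viewed as a fuel that noise consumes~\cite{abin,fridge}, and thermodynamic costs of estimation are studied in~\cite{chu}.

This work answers the capacity question and, for dephased rotations, the metrological one. We prove that a noisy model with $n$ clean qubits is analytic in its input, with bounds that do not depend on depth. Its Fisher information is therefore $O(n/\gamma^2)$, and it cannot resolve the input space more finely than a grid determined by $n$ and $\gamma$. The way the training inputs occupy this grid defines an effective dimension, and we bound the Rademacher complexity from above and below in terms of it. We then treat inputs with many features and derive the finite-noise optimum without a surrogate.

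Section~\ref{sec:prelim} defines the models. Section~\ref{sec:fisher} bounds their Fisher information, and Section~\ref{sec:deff} introduces the effective dimension. Section~\ref{sec:gen} states the generalization bound and its converse, and Section~\ref{sec:noise} analyzes the test error as a function of noise. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results and their limits. The proofs are in the appendices.

\section{Preliminary Definitions}\label{sec:prelim}
The symbols $c,C,C_0,C_1$ denote positive universal constants, and $c_m,C_m$ depend only on $m$. Only $C_0$ and $C_1$ keep their values from line to line. For a matrix, $\|X\|_q$ is the Schatten $q$-norm.

\subsection{Supervised Learning}
An input $x=(x^{(1)},\dots,x^{(m)})$ lies in the torus $\mathcal X=[0,2\pi)^m$. We write $\dist(x,x')$ for the sum of the circular distances between corresponding coordinates. The training set $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn i.i.d.\ from an unknown distribution. For a loss $l$, the expected and empirical risks are
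\[
R(f)=\E\, l(y,f(x)),\qquad \hat R_N(f)=\frac1N\sum_{i=1}^N l(y_i,f(x_i)).
\]
With independent uniform signs $\sigma_i$, the empirical Rademacher complexity of a class $\mathcal F$ is
\[
\Rad(\mathcal F)=\E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(x_i).
\]
Suppose $l$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument. The standard Rademacher bound and the contraction lemma~\cite{mohri} give, with probability at least $1-\delta$,
\begin{equation}\label{eq:standard}
R(f)\le \hat R_N(f)+2L\,\Rad(\mathcal F)+3\sqrt{\frac{\log(2/\delta)}{2N}}\qquad\text{for all }f\in\mathcal F.
\end{equation}
The \emph{capacity} $\capa(\mathcal F)$ is the largest number of inputs on which every sign pattern $\sigma$ can be fitted with margin, meaning that some $f\in\mathcal F$ has $\sigma_if(x_i)\ge1/2$ for all $i$. On such inputs $\Rad(\mathcal F)\ge1/2$.

\subsection{Quantum Machine Learning}
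\subsubsection{Noisy Data Encoding}
A feature value $z$ is uploaded by a rotation $e^{-izP/2}$, where $P=P^\dagger$ and $P^2=I$. The rotation is followed by dephasing in the eigenbasis of $P$ at rate $\gamma\in(0,1]$. Let $\Pi_\pm=(I\pm P)/2$ and $X_{ab}=\Pi_aX\Pi_b$. The noisy gate is
\begin{equation}\label{eq:gate}
\mathcal G^P_z(X)=X_{++}+X_{--}+e^{-\gamma}\bigl(e^{-iz}X_{+-}+e^{iz}X_{-+}\bigr).
\end{equation}
Equivalently, an error $P$ occurs with probability $(1-e^{-\gamma})/2$.

\subsubsection{Parameterized Quantum Circuit}
A model with $T$ uploads prepares the state
\begin{equation}\label{eq:model}
\rho(x)=\Lambda_T\circ\mathcal G^{P_T}_{x^{(k_T)}}\circ\Lambda_{T-1}\circ\cdots\circ\Lambda_1\circ\mathcal G^{P_1}_{x^{(k_1)}}\circ\Lambda_0(1)
\end{equation}
and predicts $f(x)=\Tr[O\rho(x)]$, where $O=O^\dagger$ and $\|O\|_\infty\le1$. The $\Lambda_j$ are arbitrary channels between finite-dimensional systems and do not depend on $x$. The channel $\Lambda_0$ starts from a one-dimensional system and prepares the initial state. The channels, the generators, the feature indices $k_j$ and the observable may all depend on trainable parameters in any way.

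\subsubsection{Clean Qubits}
For a channel $\Lambda$ from dimension $A$ to dimension $A'$, define
\[
\operatorname{cost}(\Lambda)=\log_2\bigl(A'\,\|\Lambda(I/A)\|_\infty\bigr)\ge0 .
\]
Unitaries, unital noise, discarding a qubit and adding a maximally mixed qubit cost nothing. Preparing or resetting a qubit costs $1$. Amplitude damping with probability $p$ costs $\log_2(1+p)$. The cost is subadditive under composition. We say that a model \emph{uses $n$ clean qubits} if $\sum_j\operatorname{cost}(\Lambda_j)\le n$. In particular, this holds for every $n$-qubit circuit of unitary gates and unital noise.

We write $\F$ for the class of predictions of \emph{all} models~\eqref{eq:model} that use $n$ clean qubits, over all $T$.

\subsubsection{Other Noise Channels}
Any further noise can be absorbed into the $\Lambda_j$. The qubit depolarizing channel $\rho\mapsto(1-p)\rho+pI/2$ is the product of dephasings along $X$, $Y$ and $Z$, each at rate $-\frac12\log(1-p)$. Single-qubit encodings under depolarizing noise are thus covered with $\gamma=p/2$. More generally, consider a noise channel with positive definite Choi matrix on the qubits of the gate. It remains a channel, of the same cost, after composition with the inverse of a weak enough dephasing. It is therefore covered for some $\gamma>0$.

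\section{Fisher Information}\label{sec:fisher}
For $v\in\mathbb R^m$, let $L_v$ be a symmetric logarithmic derivative, that is, a Hermitian solution of $\partial_v\rho=\frac12(L_v\rho+\rho L_v)$. The QFIM with respect to the input is given by $v^{\mathsf T}F(x)v=\Tr[\rho L_v^2]$. Without noise it can reach $T^2$.

Equations~\eqref{eq:gate} and~\eqref{eq:model} also make sense for complex inputs, and they extend $\rho$ to an entire function on $\mathbb C^m$. Our first result, proved in Appendix~\ref{app:A}, controls this extension.

\begin{theorem}[Depth-Independent Fisher Information]\label{th:fisher}
Suppose a model uses $n$ clean qubits. For all $x,\eta\in\mathbb R^m$ with $\|\eta\|_\infty\le\gamma/3$,
\begin{equation}\label{eq:strip}
\|\rho(x+i\eta)\|_1\le 2^{\,9n\|\eta\|_\infty^2/\gamma^2}.
\end{equation}
Consequently, for all $x,v\in\mathbb R^m$,
\begin{equation}\label{eq:qfi}
v^{\mathsf T}F(x)v\le \frac{13\,n}{\gamma^2}\,\|v\|_\infty^2 .
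\end{equation}
\end{theorem}

Inequality~\eqref{eq:qfi} is sharp up to a constant for every $n$ and $\gamma$. Upload one feature $t=\lfloor1/\gamma\rfloor$ times to each of $n$ qubits, as in Ramsey spectroscopy~\cite{huelga}. The Fisher information is then $nt^2e^{-2\gamma t}\ge n/(11\gamma^2)$. Entanglement, perfect control and unlimited time improve on this by at most a constant factor.

The theorem also applies to the QFIM with respect to the parameters, which is the matrix used in~\cite{khanal}.

\begin{corollary}[Parameter-Space QFIM]\label{cor:param}
Suppose a model uses $n$ clean qubits and its $d$ trainable angles enter through gates of the form~\eqref{eq:gate}. Then their QFIM has trace at most $13n/\gamma^2$. At most $13n/(\alpha\gamma^2)$ of its eigenvalues exceed $\alpha$, and its determinant is at most $(13n/(\gamma^2d))^d$.
\end{corollary}
\begin{proof}
Fix the input, regard the angles as the features, and average~\eqref{eq:qfi} over $v\in\{\pm1\}^d$. The determinant bound is the inequality of arithmetic and geometric means.
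\end{proof}

\section{Effective Dimension}\label{sec:deff}
Averaging~\eqref{eq:qfi} over sign vectors gives $\Tr F(x)\le13n/\gamma^2$. Shared among $m$ features, this budget suggests the \emph{resolution}
\begin{equation}\label{eq:h}
h=\gamma\min\bigl\{1,\sqrt{m/n}\bigr\}.
\end{equation}
Partition $\mathcal X$ by the cubic grid of side $h$, and let $N_Q$ be the number of training inputs in the cell $Q$. We define
\begin{equation}\label{eq:deff}
\deff(D)=\Bigl(\sum_Q\sqrt{N_Q/N}\Bigr)^2 .
\end{equation}
This is the exponential of the R\'enyi-$\frac12$ entropy of the binned inputs. Quantities of this type appear for fixed feature maps in~\cite{banchi}. It is at most the number of occupied cells, so
\[
1\le\deff(D)\le\min\{N,\lceil2\pi/h\rceil^m\}.
\]
Clustered data have a small effective dimension, and data on a fixed compact $s$-dimensional submanifold have $\deff=O(h^{-s})$. Computing $\deff$ requires neither labels nor a simulation of the circuit.

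\section{Generalization Bound}\label{sec:gen}
We now state the main result. Its proof is in Appendix~\ref{app:B}.

\begin{theorem}[Generalization at Any Depth]\label{th:main}
Let $n,m,N\in\mathbb N$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. Assume the following:
\begin{itemize}
\item \textbf{Loss function}: $l$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument.
\item \textbf{Noisy encoding}: the data enter only through gates of the form~\eqref{eq:gate}.
\item \textbf{Clean qubits}: the model uses $n$ clean qubits.
\end{itemize}
Then, with probability at least $1-\delta$, simultaneously for all such models,
\begin{equation}\label{eq:main}
R(f)\le\hat R_N(f)+2L\,4^m\sqrt{\frac{\deff(D)}{N}}+3\sqrt{\frac{\log(2/\delta)}{2N}} .
\end{equation}
Moreover, if
\begin{equation}\label{eq:wide}
n\ge C_0\,m\log^2(2/\gamma),
\end{equation}
then for every dataset $D$,
\begin{equation}\label{eq:twosided}
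c^m\sqrt{\frac{\deff(D)}{N}}\le\Rad(\F)\le4^m\sqrt{\frac{\deff(D)}{N}} .
\end{equation}
The upper bound in~\eqref{eq:twosided} does not require~\eqref{eq:wide}.
\end{theorem}

The bound contains no depth, no parameter count and no regularity assumption on the circuit. Since it is uniform over $\F$, it remains valid when the architecture is chosen after seeing the data.

The theorem also determines how much data a learner needs. For labels $y=\pm1$, take $l(y,f)=(1-yf)/2$, the error probability of a single shot. Let $N(\epsilon)$ be the least sample size at which some learner, with predictions in $[-1,1]$, has expected risk at most $\inf_{f\in\F}R(f)+\epsilon$ for every distribution.

\begin{corollary}[Capacity and Sample Complexity]\label{cor:sample}
Under~\eqref{eq:wide}, for $0<\epsilon\le1/20$, both $\capa(\F)$ and $\epsilon^2N(\epsilon)$ lie between
\[
\Bigl(\frac c\gamma\sqrt{\frac nm}\Bigr)^m\qquad\text{and}\qquad\Bigl(\frac C\gamma\sqrt{\frac nm}\Bigr)^m .
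\]
\end{corollary}

The proof is in Appendix~\ref{app:sample}. At this level of precision, halving the noise rate has the same statistical effect as quadrupling the number of qubits. The circuits behind the lower bounds have only $O(1/\gamma)$ layers of single-qubit gates, followed by a trained readout. The lower bounds therefore persist, with different constants, if depolarizing noise of rate $O(\gamma)$ acts on every qubit in every layer.

Re-uploading is also used to load many features into few qubits. In that regime the factor $4^m$ is wasteful, and a different law takes over.

\begin{theorem}[Many Features]\label{th:many}
Let $0<\epsilon\le1$ and $K=\lceil(n+\log\frac1{\gamma\epsilon})/\gamma\rceil$. For all $n,m,\gamma$ and every dataset,
\begin{equation}\label{eq:many}
\Rad(\F)\le\epsilon+2\sqrt{\frac{\min\{(2m+1)^K,(2K+1)^m\}}{N}} .
\end{equation}
If $n\ge C\log^2(2/\gamma)$, then for every $m$,
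\begin{equation}\label{eq:manycap}
c\min\Bigl\{m,\frac{n/\gamma}{\log^2(n/\gamma)}\Bigr\}\le\log\capa(\F)\le C\min\Bigl\{m,\frac n\gamma\Bigr\}\log\Bigl(m+\frac n\gamma\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:C}. The capacity grows exponentially with the number of features until $m$ is about $n/\gamma$. For a fixed device and accuracy, the sample complexity is polynomial in $m$, even at unlimited depth.

\section{Noise and Test Error}\label{sec:noise}
More noise lowers the effective dimension, but it also limits what the model can represent. We can follow both effects for training by mean square error.

Call a distribution \emph{admissible} if $x$ is uniform on $\mathcal X$, $|y|\le1$, and $g(x)=\E[y\mid x]$ is $1$-Lipschitz with respect to $\dist$. Consider any measurable training rule that returns $\hat f\in\F$ with empirical mean square error within $N^{-2}$ of the infimum over $\F$. Its worst-case excess test error is
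\[
\mathcal E(\gamma)=\sup_{\text{admissible}}\E\|\hat f-g\|_{L^2}^2 ,
\]
where $L^2$ refers to the uniform probability measure.

\begin{theorem}[Finite-Noise Optimum]\label{th:U}
Assume~\eqref{eq:wide} and $N\ge\max\{h^{-m},C_m\}$. For every such training rule,
\[
\frac{c_m}{\log^{m+1}N}\le\frac{\mathcal E(\gamma)}{\dfrac{\gamma^2}{n}+\dfrac1N\Bigl(\dfrac{\sqrt n}{\gamma}\Bigr)^{m}}\le C_m\log^{m+1}N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:D}. The estimate is two-sided, so it describes the test error itself. For example, fix $m$, take $n=\lceil C_0m\log^2(2N)\rceil$, and ignore logarithmic factors. The error is of order one at $\gamma\asymp\sqrt nN^{-1/m}$, and again at $\gamma=1$. In between, at
\[
\gamma_\star\asymp\sqrt n\,N^{-1/(m+2)},
\]
it falls to $N^{-2/(m+2)}$. This is the minimax rate for Lipschitz regression among all estimators~\cite{stone}. Thus suitably tuned noise, with no other regularization, makes a circuit of unlimited depth nearly optimal. This answers the question of~\cite{zhang} for the unrestricted class $\F$.

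\section{Discussion}\label{sec:discussion}
The results have a common mechanism. A rotation about $P$ acts only on the coherence between the eigenspaces of $P$, and the noise consumes that same coherence. A circuit can shelter from the noise for as long as it likes, but it learns nothing about the input while doing so. Its sensitivity is thus paid for in purity. Resets and relaxation replenish purity, which is why they enter through $n$. Corollary~\ref{cor:param} shows the same effect on the parameters: on a fixed device with unital noise, the determinant lower bound assumed in~\cite{khanal} must decay faster than exponentially in $d$.

The upper bounds are somewhat more general than stated. Suppose a gate rotates by $w\cdot x$ for a trainable real vector $w$, and dephases at rate at least $\gamma\|w\|_1$. Then Lemma~\ref{lem:gate} applies at that rate, and Theorem~\ref{th:fisher} and inequality~\eqref{eq:main} hold unchanged. Some assumption on the direction of the noise is needed, since purely transverse dephasing allows unbounded Fisher information on one qubit~\cite{zhou}.

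Several limits remain. The constants in~\eqref{eq:twosided} are exponential in $m$, and~\eqref{eq:manycap} is sharp only up to logarithms in the exponent. We do not know whether the factor $\log^2(2/\gamma)$ in~\eqref{eq:wide} can be removed. The lower bounds use unrestricted trainable operations, so a particular small ansatz may generalize better, as parameter-counting bounds show~\cite{caro22}. Finally, Theorem~\ref{th:U} concerns near-minimizers of the training error and does not address the cost of finding them.

\section{Conclusions}\label{sec:conc}
A noisy quantum model has a finite capacity that is set by its clean qubits and its noise rate, whatever its depth or parameter count. Its Fisher information is at most of order $n/\gamma^2$, and the resulting resolution gives a data-dependent effective dimension. With enough qubits per feature, this dimension characterizes the Rademacher complexity on every dataset, the sample complexity, and the noise level at which training performs best. Natural next steps are the exact capacity of very narrow circuits and the corresponding laws for noise that is correlated in time.

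\appendix

\section{Noisy Gates at Complex Angles}\label{app:A}
\subsection{Contraction of One Gate}
The next lemma is the key estimate. Its square-root dependence on $q-1$ produces the factor $\sqrt n$ in the resolution. The same dependence is familiar from the sector of analyticity of symmetric Markov semigroups~\cite{lp,kriegler}. Here the imaginary term is a commutator, which is not a multiple of the dissipator, and we argue directly.

\begin{lemma}[Complex-Angle Contraction]\label{lem:gate}
Let $\gamma>0$, $1<q\le2$ and $|\operatorname{Im}z|\le\gamma\sqrt{q-1}/3$. Then $\|\mathcal G^P_z(X)\|_q\le\|X\|_q$ for every matrix $X$, in every dimension.
\end{lemma}
\begin{proof}
The real part of $z$ contributes a unitary conjugation, so let $z=i\eta$ with $\eta$ real. Then $\mathcal G^P_z=e^{\mathcal L}$, where
\[
\mathcal L(X)=\frac\eta2(PX-XP)-\frac\gamma2(X-PXP).
\]
Let $X=UsV^\dagger$ be a singular value decomposition, with $U,V$ unitary and $s=\operatorname{diag}(s_a)$. Put $J=Us^{q-1}V^\dagger$. For $q>1$, the function $\|X\|_q^q$ is differentiable, with derivative $q\operatorname{Re}\Tr[J^\dagger Y]$ in the direction $Y$. It therefore suffices to prove $\operatorname{Re}\Tr[J^\dagger\mathcal L(X)]\le0$ for all $X$.

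The matrices $A=U^\dagger PU$ and $B=V^\dagger PV$ are Hermitian and square to $I$. Hence $S=(A+B)/2$ and $M=(A-B)/2$ are Hermitian contractions with
\[
S^2+M^2=I,\qquad SM=-MS .
\]
Put $t=s^{q/2}$, $u=\|tM\|_2=\|Mt\|_2$ and $v=\|[t,S]\|_2$. Substitution gives
\begin{equation}\label{eq:drift}
\operatorname{Re}\Tr[J^\dagger\mathcal L(X)]=\eta\Tr[t^2M]-\frac\gamma2\,\mathcal D,\qquad \mathcal D=\Tr s^q-\operatorname{Re}\Tr[s^{q-1}AsB].
\end{equation}

We first bound $\mathcal D$ from below. We have $\operatorname{Re}(A_{ab}\overline{B_{ab}})=|S_{ab}|^2-|M_{ab}|^2$ and $\sum_b(|S_{ab}|^2+|M_{ab}|^2)=1$. Thus
\[
\mathcal D=\sum_{a,b}s_a^{q-1}(s_a-s_b)|S_{ab}|^2+\sum_{a,b}s_a^{q-1}(s_a+s_b)|M_{ab}|^2 .
\]
The second sum is at least $u^2$. Symmetrize the first sum in $a,b$, and use the scalar Stroock--Varopoulos inequality
\[
(s_a^{q-1}-s_b^{q-1})(s_a-s_b)\ge\frac{4(q-1)}{q^2}(t_a-t_b)^2\ge(q-1)(t_a-t_b)^2 ,
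\]
which is Cauchy--Schwarz applied to $\int_{s_b}^{s_a}r^{q/2-1}dr$. This yields
\begin{equation}\label{eq:diss}
\mathcal D\ge u^2+\tfrac12(q-1)v^2 .
\end{equation}

Next, $\Tr[t^2M]=\Tr[t^2M^3]+\Tr[t^2S^2M]$. The first term equals $\Tr[(tM)M(Mt)]$ and has modulus at most $u^2$. For the second, anticommutation and $[t^2,S]=t[t,S]+[t,S]t$ give
\[
2\Tr[t^2S^2M]=\Tr\bigl([t^2,S]SM\bigr)=\Tr\bigl([t,S]\,S\,Mt\bigr)-\Tr\bigl([t,S]\,tM\,S\bigr).
\]
Each of the last two traces has modulus at most $uv$. Hence
\begin{equation}\label{eq:gain}
|\Tr[t^2M]|\le u^2+uv .
\end{equation}

Let $w=\sqrt{q-1}\,v$. By~\eqref{eq:diss}, \eqref{eq:gain} and the bound on $|\eta|$, the expression~\eqref{eq:drift} is at most
\[
\gamma\Bigl(\frac{u^2+uw}{3}-\frac{u^2}{2}-\frac{w^2}{4}\Bigr)=-\gamma\Bigl(\frac{(u-w)^2}{6}+\frac{w^2}{12}\Bigr)\le0 .\qedhere
\]
\end{proof}

\subsection{From Gates to Circuits}
The following accounting uses the interpolation argument of~\cite{pwpr}.

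\begin{lemma}[Purity Budget]\label{lem:budget}
In a model that uses $n$ clean qubits, replace each encoding gate by any linear contraction of the Schatten $q$-norm. The resulting output matrix has trace norm at most $2^{n(1-1/q)}$.
\end{lemma}
\begin{proof}
For a matrix $X$ in dimension $A$, put $\nu(X)=A^{1-1/q}\|X\|_q$. H\"older's inequality gives $\|X\|_1\le\nu(X)$. A channel $\Lambda$ from dimension $A$ to dimension $A'$ satisfies
\[
\|\Lambda\|_{1\to1}\le1,\qquad\|\Lambda\|_{\infty\to\infty}=\|\Lambda(I)\|_\infty=2^{\operatorname{cost}(\Lambda)}A/A'.
\]
Riesz--Thorin interpolation for Schatten norms gives $\nu(\Lambda(X))\le2^{(1-1/q)\operatorname{cost}(\Lambda)}\nu(X)$. The contractions do not increase $\nu$, and $\nu(1)=1$. Multiplying these factors along the circuit proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fisher}]
For $\eta\ne0$, choose $q=1+9\|\eta\|_\infty^2/\gamma^2\in(1,2]$. Lemmas~\ref{lem:gate} and~\ref{lem:budget}, together with $1-1/q\le q-1$, give~\eqref{eq:strip}.

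For real $s$, consider $G(s)=\Tr[e^{-isL_v}\rho(x+isv)]$, with $L_v$ taken at $x$. All derivatives of $\rho$ are traceless. Also $\Tr[L_v\rho]=0$ and $\Tr[L_v\partial_v\rho]=\Tr[\rho L_v^2]$. Therefore
\[
G(s)=1+\tfrac12s^2\,v^{\mathsf T}F(x)v+O(s^3).
\]
Since $e^{-isL_v}$ is unitary, $|G(s)|\le\|\rho(x+isv)\|_1$. Comparing second-order terms with~\eqref{eq:strip} gives $v^{\mathsf T}Fv\le18(\log2)\,n\|v\|_\infty^2/\gamma^2$, and $18\log2<13$.
\end{proof}

Because $h\le\gamma$ and $nh^2/\gamma^2\le m$, inequality~\eqref{eq:strip} implies
\begin{equation}\label{eq:bounded}
|f(x+i\eta)|\le2^m\qquad\text{for all } f\in\F,\ x\in\mathbb R^m,\ \|\eta\|_\infty\le h/3 .
\end{equation}

\section{Bounding Empirical Rademacher Complexity}\label{app:B}
\subsection{Upper Bound}
\begin{lemma}\label{lem:upper}
For every dataset, $\Rad(\F)\le4^m\sqrt{\deff(D)/N}$.
\end{lemma}
\begin{proof}
Split each grid cube into $3^m$ subcubes of side $h/3$. Fix one subcube, with center $x_0$, containing $N'$ training inputs. For $f\in\F$, expand
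\[
f\bigl(x_0+\tfrac h3w\bigr)=\sum_{k\in\mathbb N_0^m}a_kw^k .
\]
By~\eqref{eq:bounded} and Parseval's identity on $|w_1|=\dots=|w_m|=1$, we have $\sum_k|a_k|^2\le4^m$. A point $x$ of the subcube corresponds to $\|w\|_\infty\le1/2$, so the vector $\phi(x)=(w^k)_k$ has squared norm at most $(4/3)^m$. Summing over the inputs in the subcube,
\[
\E_\sigma\sup_{f\in\F}\sum_i\sigma_if(x_i)\le2^m\,\E_\sigma\Bigl\|\sum_i\sigma_i\phi(x_i)\Bigr\|\le2^m(4/3)^{m/2}\sqrt{N'} .
\]
By Cauchy--Schwarz, the values $\sqrt{N'}$ over the subcubes of a cell $Q$ sum to at most $3^{m/2}\sqrt{N_Q}$. Taking the supremum separately on each subcube gives $N\Rad(\F)\le4^m\sum_Q\sqrt{N_Q}$, which is the claim.
\end{proof}

\subsection{Lower Bound}
We use multiscale phase estimation~\cite{kitaev,higgins}, stopped at the coherence time.

\begin{lemma}[Estimating the Input]\label{lem:estimate}
Assume~\eqref{eq:wide}. There is an $n$-qubit circuit, unitary apart from the encoding noise, whose final measurement yields an estimate $\hat x\in\mathcal X$ with the following property. For every $x$, the coordinates of $\hat x$ are independent, and $\E\dist(\hat x^{(k)},x^{(k)})\le C_1h$ for each $k$.
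\end{lemma}
\begin{proof}
Give each feature its own $b=\lfloor n/m\rfloor$ qubits, and call its value $z$. Let $J=\lfloor\log_2(1/\gamma)\rfloor$. A probe of level $j\in\{0,\dots,J\}$ is a qubit prepared in $|+\rangle$ and passed through $2^j$ gates $\mathcal G^Z_z$. Its Bloch vector lies in the $XY$ plane, at angle $2^jz$, and has length $e^{-\gamma2^j}\ge1/e$.

Measure $\nu_j$ probes of level $j$ along $X$ and another $\nu_j$ along $Y$, where $\nu_J=\lfloor b/4\rfloor$ and $\nu_j=\lfloor b/(4J+4)\rfloor$ for $j<J$. This uses at most $b$ qubits. Let $\xi_j$ be the Euclidean error of the empirical Bloch vector, and let $\varphi_j$ be the angle of that vector, chosen arbitrarily if it vanishes. Then
\[
e_j:=\dist(\varphi_j,2^jz)\le\pi e\,\xi_j,\qquad \E\xi_j^2\le2/\nu_j,\qquad \Pr[e_j\ge\pi/3]\le4e^{-c\nu_j},
\]
where the last bound is Hoeffding's inequality.

Set $z_0=\varphi_0$, and let $z_j$ be the solution of $2^jz_j\equiv\varphi_j\pmod{2\pi}$ nearest to $z_{j-1}$. If all $e_j<\pi/3$, then $\dist(z_j,z)=2^{-j}e_j$ by induction. Indeed, the solution nearest to $z$ lies within $2^{-j}(e_j+2e_{j-1})<2^{-j}\pi$ of $z_{j-1}$, and the solutions are spaced $2^{1-j}\pi$ apart. Consequently,
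\[
\E\dist(z_J,z)\le\frac{C\gamma}{\sqrt b}+C(J+1)e^{-cb/(J+1)} .
\]
By~\eqref{eq:wide}, $J+1\le C\log(2/\gamma)\le C\sqrt{b/C_0}$. For large $C_0$, the second term is therefore at most $C\sqrt b\,e^{-2\sqrt b}$, and $e^{-\sqrt b}\le\gamma$. Both terms are thus $O(\gamma/\sqrt b)=O(h)$.
\end{proof}

Any randomized post-processing of this measurement into $[-1,1]$ has an expectation of the form $\Tr[O\rho(x)]$ with $\|O\|_\infty\le1$. It therefore defines a member of $\F$.

\begin{lemma}\label{lem:lower}
Under~\eqref{eq:wide}, every dataset satisfies $\Rad(\F)\ge c^m\sqrt{\deff(D)/N}$.
\end{lemma}
\begin{proof}
For each feature, choose uniformly one of the grid intervals that meet the arc of radius $2C_1h$ around $\hat x^{(k)}$. The number of such intervals is bounded by a universal constant. By Markov's inequality, the interval containing $x^{(k)}$ is among them with probability at least $1/2$. This produces a random cell, whose law $p(\cdot\mid x)$ satisfies $p(Q\mid x)\ge c^m$ whenever $x\in Q$.

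For any signs $\tau_Q$, the function $x\mapsto\sum_Q\tau_Qp(Q\mid x)$ belongs to $\F$. Optimizing over the signs and applying Khintchine's inequality gives
\[
N\Rad(\F)\ge\sum_Q\E_\sigma\Bigl|\sum_i\sigma_ip(Q\mid x_i)\Bigr|\ge\frac1{\sqrt2}\sum_Q\Bigl(\sum_ip(Q\mid x_i)^2\Bigr)^{1/2}\ge\frac{c^m}{\sqrt2}\sum_Q\sqrt{N_Q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give~\eqref{eq:twosided}. Substituting Lemma~\ref{lem:upper} into~\eqref{eq:standard} gives~\eqref{eq:main}.
\end{proof}

\subsection{Capacity and Sample Complexity}\label{app:sample}
\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Lemma~\ref{lem:upper} gives $\Rad(\F)\le\sqrt{(C/h)^m/N}$ on every dataset. This bounds the capacity from above. By symmetrization, it also bounds the expected excess risk of approximate empirical risk minimization, and hence $N(\epsilon)$.

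For the lower bounds, take a maximal set $\{a_1,\dots,a_M\}\subset\mathcal X$ with pairwise distances greater than $r=8C_1mh$. The balls of radius $r$ around these points cover $\mathcal X$, and each has volume at most $(2r)^m/m!$. Thus $M\ge(c/h)^m$. By Lemma~\ref{lem:estimate} and Markov's inequality, $\dist(\hat x,x)\le r/2$ with probability at least $3/4$. Given signs $\tau_1,\dots,\tau_M$, output the sign of the point nearest to $\hat x$. The resulting $f_\tau\in\F$ satisfies $\tau_jf_\tau(a_j)\ge1/2$ for all $j$, so $\capa(\F)\ge M$.

Now draw $\tau$ uniformly. Let $x$ be uniform on the $a_j$, and let $\E[y\mid a_j]=\beta\tau_j$ with $\beta=10\epsilon\le1/2$. A predictor $f$ has risk
\[
\frac12-\frac\beta{2M}\sum_j\tau_jf(a_j),
\]
so $R(f_\tau)\le\frac12-\frac\beta4$. The laws of $D$ for two sign vectors that differ in one entry have relative entropy
\[
\frac NM\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4N\beta^2}{M}.
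\]
By Pinsker's inequality, the output $\hat f$ of any learner satisfies $\E[\tau_j\hat f(a_j)]\le\beta\sqrt{2N/M}$. If $N\le M/(32\beta^2)$, this is at most $1/4$, and the average excess risk is at least $\beta/8>\epsilon$. Hence $N(\epsilon)\ge cM/\epsilon^2$.
\end{proof}

\section{Many Features}\label{app:C}
\subsection{Upper Bounds in Theorem~\ref{th:many}}
We truncate an expansion in the number of damped factors, as is done for classical simulation in~\cite{fontana,lu}. Lemma~\ref{lem:budget} makes the error uniform in the input and in the circuit.

Multiply the off-diagonal part of every gate~\eqref{eq:gate} by a complex number $\zeta$. The prediction becomes a polynomial $\sum_k\zeta^kf_k(x)$, which equals $f(x)$ at $\zeta=1$. Each term of $f_k$ contains exactly $k$ factors of the form $e^{\pm ix^{(j)}}$. Thus the frequencies $\omega\in\mathbb Z^m$ of $f_k$ satisfy $\|\omega\|_1\le k$. Moreover $f_k$ is real for real $x$, because the modified gates preserve Hermiticity for real $\zeta$.

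For real $x$ and $|\zeta|=e^\gamma$, each modified gate is an isometry of the Schatten $2$-norm. Lemma~\ref{lem:budget} and Cauchy's estimate give $|f_k(x)|\le2^{n/2}e^{-\gamma k}$. Therefore
\[
\Bigl|f(x)-\sum_{k\le K}f_k(x)\Bigr|\le\frac{2^{n/2}e^{-\gamma K}}{\gamma}\le\epsilon .
\]
The truncations are bounded by $2$. They lie in a fixed real vector space of dimension
\[
d_K=\#\{\omega\in\mathbb Z^m:\|\omega\|_1\le K\}\le\min\{(2m+1)^K,(2K+1)^m\}.
\]
Their value vectors on the dataset lie in a ball of radius $2\sqrt N$ inside a subspace of $\mathbb R^N$ of dimension at most $d_K$. Such a ball has Rademacher complexity at most $2\sqrt{d_K/N}$. This proves~\eqref{eq:many}.

Taking $\epsilon=1/4$ gives $\capa(\F)\le64d_K$. When $n\ge C\log^2(2/\gamma)$ we have $K\le3n/\gamma$, and the upper bound in~\eqref{eq:manycap} follows.

\subsection{Lower Bound in Theorem~\ref{th:many}}
The input may be much longer than the register. The construction walks reversibly through a complete decision tree, uncomputing as it goes~\cite{bennett}, and it is exposed to noise only along the path of the actual input.

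\begin{lemma}\label{lem:tree}
If $n\ge C(1+\gamma m)\log^2(2m)$, then $\capa(\F)\ge2^m$.
\end{lemma}
\begin{proof}
Let $x=\pi z$ with $z\in\{0,1\}^m$. It suffices to compute an arbitrary Boolean function $g(z)$ with probability at least $3/4$ on $n$ qubits, using only unitaries between the encoding gates.

\emph{Reading a bit.} Apply $\mathcal G^Z_{x^{(k)}}$ to a designated qubit between two Hadamard gates, both controlled by a condition on the other qubits. On computational basis states this does nothing if the condition fails. If it holds, the read is \emph{active}, and it adds $z_k\oplus e$ to the designated bit modulo $2$. The errors $e$ are independent and equal $1$ with probability $(1-e^{-\gamma})/2\le\min\{\gamma/2,1/3\}$.

\emph{The error-free program.} Use a counter $t\in\{0,\dots,m\}$ and an output bit, both initially zero. For $0\le\ell<m$ and $b\in\{0,1\}$, the operation $\mathrm{Test}(\ell,b)$ is active when $t\in\{\ell,\ell+1\}$. It exchanges these two counter values if $z_{\ell+1}=b$. For a binary word $u$ of length $\ell$, define $\mathrm{Visit}(u)$ as follows.
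\begin{itemize}
\item If $\ell=m$, flip the output bit when $t=m$ and $g(u)=1$.
\item If $\ell<m$, then for $b=0,1$ run $\mathrm{Test}(\ell,b)$, $\mathrm{Visit}(ub)$, $\mathrm{Test}(\ell,b)$.
\end{itemize}
Run $\mathrm{Visit}$ on the empty word. This is a fixed sequence of operations. By induction, on entering and on leaving $\mathrm{Visit}(u)$, the counter equals the length of the longest common prefix of $u$ and $z$. Hence the output is $g(z)$. A test called directly by $\mathrm{Visit}(u)$ is active exactly when $u$ is a prefix of $z$. There are thus $4m$ active tests, one for each label $(\ell,b,\text{first or second call})$.

\emph{Correcting errors.} Give each label a block of $r$ bits, initially zero, where $r$ is odd. Implement a test with that label in three steps, conditioning all reads on $t\in\{\ell,\ell+1\}$:
\begin{enumerate}
\item Read $z_{\ell+1}$ into each bit of the block, by swapping that bit into and out of the designated qubit.
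\item Exchange the counter values $\ell$ and $\ell+1$ if the majority of the block is $b$.
\item Read $z_{\ell+1}$ into each bit of the block again.
\end{enumerate}
An inactive test changes nothing. After an active test, the block contains only sums of errors.

Let $k=\lceil32mr\gamma\rceil$. Call a run \emph{good} if all $4m$ majorities are correct and its $8mr$ active reads contain at most $k$ errors. For a suitable $r=O(\log(2m))$, Hoeffding's and Markov's inequalities show that each requirement fails with probability at most $1/8$. A good run outputs $g(z)$.

\emph{Compressing the memory.} At any fixed time in a good run, the blocks other than the current one contain at most $k$ ones in total. Over all inputs and all good runs, the number of possible configurations at that time is at most $4(m+1)2^r(4mr+1)^k$. Its binary logarithm is $O((1+\gamma m)\log^2(2m))$.

At each time, label the possible contents of the non-designated registers injectively by strings of $n-1$ bits. Use the same labeling just before and just after a read. This is possible because a read changes only the designated bit, and its condition is then a function of the label. Every other step is a permutation that does not depend on the input. It induces an injection between labeled configurations, which extends to a permutation of $\{0,1\}^n$. The resulting $n$-qubit circuit reproduces every good run.
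\end{proof}

Suppose $n\ge C\log^2(2/\gamma)$ with $C$ large. Then $\log^2(2n/\gamma)$ is at most a small constant times $n$. For small $c$, Lemma~\ref{lem:tree} therefore applies to the first $\min\{m,\lfloor c(n/\gamma)/\log^2(n/\gamma)\rfloor\}$ features. This proves the lower bound in~\eqref{eq:manycap}. \qed

\section{Test Error of Least Squares}\label{app:D}
\begin{proof}[Proof of Theorem~\ref{th:U}]
Under~\eqref{eq:wide} we have $h=\gamma\sqrt{m/n}$, so we must compare $\mathcal E(\gamma)$ with $h^2+h^{-m}/N$.

\emph{Reduction to finite dimension.} Shifting contours and using~\eqref{eq:bounded}, the Fourier coefficient of $f\in\F$ at $\omega$ has modulus at most $2^me^{-h\|\omega\|_1/3}$. Let $\Pi$ be the orthogonal projection onto the frequencies $\|\omega\|_\infty\le\Omega$, where $\Omega=\lceil C_mh^{-1}\log N\rceil$. Since $h^{-m}\le N$,
\begin{equation}\label{eq:trunc}
\sup_x|f(x)-\Pi f(x)|\le m(14/h)^me^{-h\Omega/3}\le N^{-2}\qquad\text{for all }f\in\F .
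\end{equation}
The range of $\Pi$ has dimension $d_\Omega\le C_mh^{-m}\log^mN$.

\emph{Upper bound.} By Lemma~\ref{lem:estimate}, the function $x\mapsto\E\,g(\hat x)$ lies in $\F$ and is uniformly within $C_1mh$ of $g$. By~\eqref{eq:trunc} and a volume argument, $\F$ contains a uniform $(4/N)$-net $\mathcal N$ with $\log|\mathcal N|\le Cd_\Omega\log N$.

For $f\in\F$, let $Z_f=(y-f(x))^2-(y-g(x))^2$, and let $\bar Z_f$ be its empirical mean. Then $|Z_f|\le4$, $\E Z_f=\|f-g\|_{L^2}^2$ and $\E Z_f^2\le16\,\E Z_f$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
\[
|\bar Z_f-\E Z_f|\le\frac12\E Z_f+\frac{Cd_\Omega\log N}{N}
\]
for all $f\in\mathcal N$. After enlarging $C$, this holds for all $f\in\F$. Apply it to $\hat f$ and to the approximant above, and use that $\hat f$ minimizes $\bar Z_f$ to within $N^{-2}$. This gives
\[
\mathcal E(\gamma)\le C_m\Bigl(h^2+\frac{h^{-m}\log^{m+1}N}{N}\Bigr).
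\]

\emph{Lower bound from strong noise.} Take $y=g(x)=\sin((\Omega+1)x^{(1)})/(\Omega+1)$. This is admissible, and $\Pi g=0$. By~\eqref{eq:trunc} and $h\ge1/N$, every $f\in\F$ satisfies
\[
\|f-g\|_{L^2}\ge\|g\|_{L^2}-N^{-2}\ge\frac{c_mh}{\log N}.
\]
Hence $\mathcal E(\gamma)\ge c_mh^2/\log^2N$.

\emph{Lower bound from weak noise.} Let the labels be uniform signs independent of the inputs, so that $g=0$. Write $\langle y,f\rangle=\frac1N\sum_iy_if(x_i)$ and $W=\sup_{f\in\F}\langle y,f\rangle\in[0,1]$.

The grid has at least $(\pi/h)^m$ complete cells. For each of them, $N_Q$ is binomial with mean $\mu=N(h/2\pi)^m\ge(2\pi)^{-m}$. H\"older's inequality gives $\E\sqrt{N_Q}\ge\mu^{3/2}/\sqrt{\mu^2+\mu}\ge c_m\sqrt\mu$. Lemma~\ref{lem:lower} therefore yields
\begin{equation}\label{eq:W}
\E W^2\ge(\E W)^2\ge c_mh^{-m}/N .
\end{equation}

If $f\in\F$, then $Wf\in\F$, by rescaling the observable. The empirical mean square error of $Wf$ is at most $1-2W\langle y,f\rangle+W^2$, so the infimum over $\F$ is at most $1-W^2$. The empirical error of $\hat f$ is at least $1-2\langle y,\hat f\rangle$. Using~\eqref{eq:trunc} and Cauchy--Schwarz in the Fourier basis,
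\[
W^2\le2\langle y,\hat f\rangle+N^{-2}\le2\|\hat f\|_{L^2}\,\xi+3N^{-2},\qquad
\xi^2=\sum_{\|\omega\|_\infty\le\Omega}\bigl|\langle y,e^{i\omega\cdot x}\rangle\bigr|^2 .
\]
We have $\E\xi^2=d_\Omega/N$. Take expectations, and absorb $3N^{-2}$ into~\eqref{eq:W} using $N\ge C_m$. Cauchy--Schwarz then gives
\[
\E\|\hat f\|_{L^2}^2\ge\frac{c_mh^{-2m}}{Nd_\Omega}\ge\frac{c_mh^{-m}}{N\log^mN}.
\]
The larger of the two lower bounds is at least half their sum, which completes the proof.
\end{proof}

\end{document}
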